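\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\q}{\mathbf{q}}

\title{Protecting shared information in vertex-transitive networks: an elementary proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents who share confidential documents depend on each other's security. De Witte, Frasca, Overvest and Timmer modeled this situation as a game with quadratic costs and compared equilibrium and socially optimal investments on connected vertex-transitive networks. Random attacks cause under-investments, whereas strategic attacks cause over-investments when sharing is rare and under-investments when it is frequent. We give a short, self-contained proof of their comparison theorem, including the derivation of the four investment levels that it compares. The main step shows that, at equilibrium, one explicit number is both a lower bound on the smallest investment and an upper bound on the average investment. We also show that the transition from over- to under-investments is unique without their additional hypothesis. One of their claims needs a correction: against strategic attacks, a pure Nash equilibrium may not exist. Their formula always gives the unique local equilibrium, and we determine exactly when it is a Nash equilibrium. This is the case for small sharing probabilities and throughout the under-investment regime.
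\end{abstract}

\section{Introduction}

A document that has been shared can be stolen from anyone who holds a copy. An agent who invests in security therefore also protects her contacts. If the attacker can choose his target, however, the same investment diverts him towards those contacts. Whether selfish agents invest too little or too much depends on the balance between these two effects.

Both effects have a substantial literature. The dependence of one agent's risk on the precautions of others is the subject of interdependent security games~\cite{KH}. Deliberate attackers are studied in~\cite{AMO,BDG,CCO,LSV}, where over-investments appear as well. De Witte, Frasca, Overvest and Timmer~\cite{WFOT} proposed a model in which a single parameter, the probability $p$ that a document crosses a link, governs the balance. Their main result \cite[Theorem~5]{WFOT}, which rests on their Theorems~1--4, compares equilibria and social optima under random and strategic attacks on connected vertex-transitive networks.\footnote{All references to statements and proofs in~\cite{WFOT} concern the arXiv version of June 2019.}

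The only proof of this result that we know of is the original one. It finds the social optimum against strategic attacks through a boundary analysis, first order conditions and a proof of symmetry. For the equilibrium, it invokes the existence theorem of Debreu, Fan and Glicksberg~\cite{Debreu,Fan,Glicksberg}, shows that a Jacobian is diagonally dominant, and applies the univalence theorem of Gale and Nikaido~\cite{GN}. Finally, it compares the derivatives of two investment curves to show that, under an additional hypothesis, they cross once.

We work in the same model and replace each of these parts by an elementary observation.
\begin{enumerate}
\item A strategic attack does at least as much total damage as a random one, and the same damage when investments are equal. Hence the two social optima coincide.
\item At equilibrium, the least protected agent does not wish to invest more, which gives $\min_i q_i\ge q^*$ for an explicit number $q^*$. Nobody wishes to invest less, which gives $\frac1n\sum_i q_i\le q^*$. Hence every investment $q_i$ equals $q^*$.
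\item The difference between $q^*$ and the optimal investment has the sign of a function that is visibly decreasing. Hence the curves cross once, with no additional hypothesis.
\end{enumerate}
No result from~\cite{WFOT} and no general theorem about games is used.

One assertion of~\cite{WFOT} cannot be recovered, because it is false. Theorem~4 of that paper states that a pure Nash equilibrium against strategic attacks exists for all admissible parameters, and Example~\ref{exa:none} below contradicts this. We prove that $q^*$ always gives the unique equilibrium with respect to small deviations, and we give a necessary and sufficient condition for it to withstand all deviations. Every comparison in \cite[Theorem~5]{WFOT} is proved for all admissible parameters, so it applies to the pure Nash equilibrium whenever there is one.

Section~\ref{sec:model} recalls the model and Section~\ref{sec:spreading} collects the facts that we need about dissemination. Sections~\ref{sec:random} and~\ref{sec:strategic} treat random and strategic attacks. Section~\ref{sec:discussion} proves the comparison theorem and Section~\ref{sec:conclusion} concludes. The two theorems on strategic attacks are proved in the Appendix.

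\section{Information dissemination and network game}\label{sec:model}

The model is that of~\cite{WFOT}. Throughout the paper, $\G$ is a connected undirected graph on a set $V$ of $n\ge2$ agents, and $\G$ is \emph{vertex-transitive}: any agent can be mapped to any other by an automorphism. The parameters are $p\in[0,1]$, $\alpha\ge1$ and $\omega\ge1$.

\paragraph{Information dissemination model.}
Each agent owns one document. For each document, a random subgraph of $\G$ is formed by retaining the edges independently with probability $p$, and the document reaches the whole component of its owner. We write $P_{ij}$ for the probability that $i$ and $j$ lie in the same component of such a subgraph.

\paragraph{Attack model.}
A single target is drawn from a probability vector $\mathbf a$ on $V$, independently of the dissemination. A successful attack captures every document that the target holds.

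\paragraph{Defense model.}
Agent $i$ chooses an investment $q_i\in[0,1]$ at cost $\frac\alpha2q_i^2$. An attack on her succeeds with probability $r_i=1-q_i$, which we call her \emph{risk}. Her reward is $1-L_i$, where the \emph{loss}
\begin{equation}\label{eq:loss}
L_i=\sum_{j\in V}a_jr_jP_{ij}+\frac\alpha2q_i^2
\end{equation}
is the probability that her document is stolen plus her cost. The averages of the investments and of the risks over $V$ are denoted by $\bar q$ and $\bar r$.

\paragraph{Problem summary.}
The agents choose $\q$ simultaneously, knowing how $\mathbf a$ will depend on it. A \emph{social optimum} is a minimizer of $\sum_iL_i$. A \emph{Nash equilibrium}, always meant in pure strategies, is a vector $\q$ at which no agent can reduce her loss by changing her own investment. At a \emph{local equilibrium}, this is required only of sufficiently small changes. Every Nash equilibrium is thus a local equilibrium.

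\paragraph{More on the relation with earlier work.}
The two-stage structure of the game comes from~\cite{AMO}, and the formulas for the attack and for the four investment levels are due to~\cite{WFOT}. Our expansion~\eqref{eq:m} is a one-sided form of the derivative computed there. That paper also examines the extreme investors, though it does so for the social optimum. The observation that an agent who is never attacked would cut her investment appears in~\cite{WFOT} and in the proof of \cite[Theorem~1]{LSV}. The latter theorem, which concerns independent targets and linear costs, also shows that equilibria disappear when an agent prefers being the sure target to paying for protection. The same mechanism drives Example~\ref{exa:none}.

\section{Information dissemination}\label{sec:spreading}

The matrix $P$ is symmetric, its entries lie in $[0,1]$, and $P_{ii}=1$. Beyond this, we need only the following facts from~\cite{WFOT}, whose proof we include.

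\begin{proposition}[Expected number of documents]\label{prop:D}
All rows and columns of $P$ have the same sum $D$. As $p$ goes from $0$ to $1$, $D$ increases continuously and strictly from $1$ to $n$.
\end{proposition}
\begin{proof}
Automorphisms preserve $P$, which gives the first claim. Attach independent uniform labels in $[0,1]$ to the edges and retain those with label at most $p$. Components grow with $p$, so $D$ is nondecreasing. It is a polynomial in $p$ with $D(0)=1$ and $D(1)=n$, so it is constant on no interval.
\end{proof}

\section{Security under random attacks}\label{sec:random}

The attack is \emph{random} if $a_j=1/n$ for all $j$, whatever the investments. Both problems then separate into quadratics in one variable, as in~\cite{WFOT}.

\begin{theorem}[Equilibrium, random attack]\label{thm:NR}
Under a random attack, the unique Nash equilibrium is given by $q_i^{N,R}=\frac1{\alpha n}$ for all $i$.
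\end{theorem}
\begin{proof}
The part of $L_i$ that depends on $q_i$ is $\frac1n(1-q_i)+\frac\alpha2q_i^2$. Its unique minimizer is $\frac1{\alpha n}\in[0,1]$.
\end{proof}

\begin{theorem}[Social optimum, random attack]\label{thm:OR}
On a vertex-transitive network under a random attack, the unique social optimum is given by $q_i^{O,R}=\frac D{\alpha n}$ for all $i$.
\end{theorem}
\begin{proof}
The total loss is $\sum_j\big(\frac Dn(1-q_j)+\frac\alpha2q_j^2\big)$. Each term has the unique minimizer $\frac D{\alpha n}\in[0,1]$.
\end{proof}

\section{Security under strategic attacks}\label{sec:strategic}

\subsection{Definition of strategic attack}

A \emph{strategic} attacker observes $\q$ and selects the probability vector $\mathbf a$ that maximizes
\[
D\sum_{j}a_jr_j-\frac\omega2\sum_ja_j^2,
\]
the expected number of stolen documents minus a cost of targeting. We set $\beta=D/\omega$.

\begin{proposition}[Threshold form of the attack]\label{prop:attack}
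The optimal attack is unique and equals
\begin{equation}\label{eq:attack}
a_j=\max\{0,\beta r_j-\lambda\},
\end{equation}
where the threshold $\lambda$ is chosen so that these numbers sum to one.
\end{proposition}
\begin{proof}
Such a $\lambda$ exists by continuity. On probability vectors, the objective differs by a constant from $\omega\sum_j\big((\beta r_j-\lambda)a_j-\frac12a_j^2\big)$, and~\eqref{eq:attack} is the unique maximizer of the $j$th term over $a_j\ge0$.
\end{proof}

This is the standard formula for projecting onto a simplex. It shows that a larger risk never receives a smaller attack probability, and that equal risks receive equal probabilities.

\subsection{Investments under strategic attacks}

We begin with the cooperative problem, which is solved in Appendix~\ref{app:optimum}.

\begin{theorem}[Social optimum, strategic attack]\label{thm:OS}
On a vertex-transitive network under a strategic attack, the unique social optimum is given by $q_i^{O,S}=\frac D{\alpha n}$ for all $i$.
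\end{theorem}

The noncooperative problem is governed by the affine function
\begin{equation}\label{eq:f}
f(y)=\frac1n+\beta\Big(1-\frac Dn\Big)(1-y)-\alpha y,
\end{equation}
which will turn out to be an agent's marginal reward when everybody invests $y$. It is strictly decreasing, and its zero is
\begin{equation}\label{eq:qstar}
q^*=\frac{(n-D)D+\omega}{(n-D)D+\alpha n\omega}\in(0,1).
\end{equation}
Let $\q^{N,S}$ be the vector with all entries equal to $q^*$. The next result is proved in Appendix~\ref{app:equilibrium}.

\begin{theorem}[Equilibrium, strategic attack]\label{thm:NS}
On a vertex-transitive network under a strategic attack, the following hold.
\begin{enumerate}
\item[(a)] The vector $\q^{N,S}$ is the unique local equilibrium. In particular, no other vector is a Nash equilibrium.
\item[(b)] It is a Nash equilibrium if and only if
\begin{equation}\label{eq:exists}
\alpha q^*\le1\qquad\text{or}\qquad(\alpha q^*-1)^2\le2\alpha\Big(1-\frac Dn\Big)(1-q^*).
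\end{equation}
\end{enumerate}
\end{theorem}

\begin{corollary}[A sufficient condition]\label{cor:exists}
If $(\alpha-1)D\le2\alpha\omega$, in particular if $\alpha=1$ or $D\le2\omega$, then $\q^{N,S}$ is the unique Nash equilibrium.
\end{corollary}
\begin{proof}
Suppose that $\alpha q^*-1>0$. This number is at most $\alpha-1$ and, since $f(q^*)=0$, at most $\beta(1-\frac Dn)(1-q^*)$. Multiplying the two bounds gives~\eqref{eq:exists}.
\end{proof}

The corollary covers the numerical examples on complete and ring graphs in~\cite{WFOT}, which take $\alpha=1$. In general, however, a condition is needed.

\begin{example}[No Nash equilibrium]\label{exa:none}
Take the ring with $n=40$, let $\alpha=10$ and $\omega=1$, and use Proposition~\ref{prop:D} to choose $p$ with $D=20$. Then $q^*=401/800$, so at $\q^{N,S}$ each agent pays a cost of $5(q^*)^2>5/4$. By investing nothing she would lose at most $1$. Thus $\q^{N,S}$ is not a Nash equilibrium, and by Theorem~\ref{thm:NS}(a) there is none.
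\end{example}

\begin{remark}[Failure of concavity]
The existence proof in~\cite{WFOT} deduces from a negative second derivative that an agent's reward is concave in her own investment. That computation is valid only while the set of attacked agents stays fixed. At the point where an agent ceases to be the only target, the slope of her reward can jump upwards.
\end{remark}

\section{Discussion}\label{sec:discussion}

We can now prove the comparison theorem. Recall that $\q^{N,S}$ is the unique local equilibrium against strategic attacks, and that it is the Nash equilibrium whenever one exists.

\begin{theorem}[Comparison of investments]\label{thm:comparison}
Let $\G$ be connected and vertex-transitive with $n\ge2$, and let $\alpha,\omega\ge1$. For every agent $i$:
\begin{enumerate}
\item $q_i^{O,R}=q_i^{O,S}$.
\item $q_i^{N,R}\le q_i^{N,S}$, with equality only for $p=1$.
\item $q_i^{N,R}\le q_i^{O,R}$, with equality only for $p=0$.
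\item There is a $p^*\in(0,1)$ such that $q_i^{N,S}>q_i^{O,S}$ for $p<p^*$, $q_i^{N,S}=q_i^{O,S}$ for $p=p^*$, and $q_i^{N,S}<q_i^{O,S}$ for $p>p^*$.
\end{enumerate}
Moreover, $\q^{N,S}$ is a Nash equilibrium for all sufficiently small $p$ and for all $p\ge p^*$.
\end{theorem}
\begin{proof}
Items 1 and 3 follow from Theorems~\ref{thm:NR}--\ref{thm:OS} and Proposition~\ref{prop:D}. For the other two, note that $q^*-y$ has the sign of $f(y)$. Item 2 follows from $f(\frac1{\alpha n})=\beta(1-\frac Dn)(1-\frac1{\alpha n})$. For item 4, write
\begin{equation}\label{eq:crossing}
\frac nD\,f\Big(\frac D{\alpha n}\Big)=\frac1D+\frac{n-D}\omega\Big(1-\frac D{\alpha n}\Big)-1 .
\end{equation}
For $D\in[1,n]$, the first term is strictly decreasing and the second is a product of nonnegative decreasing factors. The whole expression is positive at $D=1$ and negative at $D=n$. It therefore has exactly one zero, and Proposition~\ref{prop:D} gives $p^*$.

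Finally, for small $p$ we have $D\le2$, so Corollary~\ref{cor:exists} applies. For $p\ge p^*$ we have $\alpha q^*\le D/n\le1$, so~\eqref{eq:exists} holds.
\end{proof}

In~\cite{WFOT}, the uniqueness of $p^*$ is obtained under the hypothesis $2(n-D)D\ge(n-2D)(\alpha n-1)$, which we have not needed. The same proof also explains the observation made there that the transition comes earlier in denser networks.

\begin{remark}[Dependence on the topology]
The value of $D$ at which~\eqref{eq:crossing} vanishes depends only on $n$, $\alpha$ and $\omega$. Adding edges cannot decrease $D$ at any given $p$. Hence, among connected vertex-transitive networks on the same agents, adding edges cannot increase $p^*$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

On connected vertex-transitive networks with quadratic costs, the comparison between equilibrium and optimal investments reduces to the sign of the affine function~\eqref{eq:f}. The network enters only through the common row and column sum of $P$. The comparisons of~\cite{WFOT} all hold, and the transition between the two regimes is always unique. For some parameters, though, part of the over-investment regime has no pure Nash equilibrium. We have not studied mixed equilibria in that range.

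\appendix

\section{Proof of Theorem~\ref{thm:OS}}\label{app:optimum}

By~\eqref{eq:attack}, $(a_i-a_j)(r_i-r_j)\ge0$ for all $i,j$. Summing over $i$ and $j$ gives Chebyshev's sum inequality $\sum_ja_jr_j\ge\bar r$. The total loss $D\sum_ja_jr_j+\frac\alpha2\sum_jq_j^2$ is therefore at least the total loss under a random attack, with equality when $\q$ is constant. By Theorem~\ref{thm:OR}, this lower bound is uniquely minimized at the constant vector $\q^{O,R}$. Hence so is the total loss under a strategic attack.\qed

\section{Proof of Theorem~\ref{thm:NS}}\label{app:equilibrium}

In Steps 1--3, $\q$ is a local equilibrium, $\mathbf a$ and $\lambda$ are given by~\eqref{eq:attack}, and $T=\{j:a_j>0\}$ is the set of possible targets. These steps show that $\q=\q^{N,S}$. Step~4 examines the deviations from $\q^{N,S}$.

\medskip\noindent
{\bf Step 1: the effect of a small deviation.}
No agent $j$ has $\beta r_j<\lambda$. Such an agent would invest more than the members of $T$, so $q_j>0$, and a slight cut in $q_j$ would save cost without changing the attack. Hence $a_j=\beta r_j-\lambda$ for all $j$.

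Let agent $i$ change her risk to $r_i+\delta$, with $|\delta|$ small. We need two cases:
\[
\text{if $\delta<0$ and $i\in T$, put $U=V$;}\qquad
\text{if $\delta>0$, put $U=T\cup\{i\}$.}
\]
With the threshold $\lambda+\beta\delta/|U|$, formula~\eqref{eq:attack} gives $a_j+\beta\delta(\mathbf 1_{j=i}-1/|U|)\ge0$ for $j\in U$, and zero for $j\notin U$. These numbers sum to one, so they form the new attack. Substituting in~\eqref{eq:loss}, we see that $L_i$ changes by
\begin{equation}\label{eq:m}
\delta\big(m_i(U)-\alpha q_i\big)+O(\delta^2),
\quad\text{where}\quad
m_i(U)=a_i+\beta\Big(r_i-\frac1{|U|}\sum_{j\in U}P_{ij}r_j\Big).
\end{equation}

\medskip\noindent
{\bf Step 2: the smallest investment is at least $q^*$.}
Let $h$ be an agent with the largest risk, so that $a_h\ge1/n$. If $q_h=1$, there is nothing to prove. Otherwise she can choose $\delta<0$, and this does not reduce her loss. Therefore
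\[
\alpha q_h\ge m_h(V)\ge\frac1n+\beta\Big(1-\frac Dn\Big)r_h,
\]
because $\sum_jP_{hj}r_j\le Dr_h$. This says that $f(q_h)\le0$, that is, $q_h\ge q^*$.

\medskip\noindent
{\bf Step 3: the average investment is at most $q^*$.}
By Step~2, every agent $i$ has $q_i>0$ and can choose $\delta>0$. Therefore
\[
0<\alpha q_i\le m_i(T\cup\{i\})\le m_i(T).
\]
The last inequality is trivial for $i\in T$. For $i\notin T$, it holds because $a_i=0$ and $P_{ii}=1$ give $m_i(T)=\frac{|T|+1}{|T|}\,m_i(T\cup\{i\})$. Now average over all $i\in V$. Since every column of $P$ sums to $D$,
\[
\alpha\bar q\le\frac1n+\beta\Big(\bar r-\frac Dn\cdot\frac1{|T|}\sum_{j\in T}r_j\Big)\le\frac1n+\beta\Big(1-\frac Dn\Big)\bar r,
\]
where the second inequality holds because $T$ consists of the agents with the largest risks. This says that $f(\bar q)\ge0$, that is, $\bar q\le q^*$. Together with Step~2, it forces $\q=\q^{N,S}$.

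\medskip\noindent
{\bf Step 4: deviations from $\q^{N,S}$.}
Let one agent invest $y\in[0,1]$ while the others invest $q^*$. By~\eqref{eq:attack}, she is attacked with the probability $t$ obtained by truncating
\[
\frac1n+\beta\,\frac{n-1}n\,(q^*-y)
\]
to $[0,1]$, and each other agent is attacked with probability $\frac{1-t}{n-1}$. Her loss is the continuous function
\[
\ell(y)=t(1-y)+(1-t)\frac{D-1}{n-1}(1-q^*)+\frac\alpha2y^2 .
\]
Let $I\subset[0,1]$ be the closed interval on which no truncation occurs. It contains $q^*$ in its interior. On $I$, the function $\ell$ is a convex quadratic with $\ell'(q^*)=-f(q^*)=0$. So $q^*$ minimizes $\ell$ on $I$, which completes the proof of~(a).

To the right of $I$ we have $t=0$ and $\ell$ is increasing. A profitable deviation must therefore lie to the left of $I$, where $t=1$ and $\ell$ coincides with
\[
g(y)=1-y+\frac\alpha2y^2=g(1/\alpha)+\frac{(\alpha y-1)^2}{2\alpha}.
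\]
If $\alpha q^*\le1$, then $g$ is decreasing there and no deviation is profitable. Suppose that $\alpha q^*>1$. To the left of $I$ we have $\ell\ge g(1/\alpha)$. On the other hand, $\ell(1/\alpha)\le g(1/\alpha)$, because for $y=1/\alpha$ all risks are at most $1-1/\alpha$. Hence $\q^{N,S}$ is a Nash equilibrium exactly when $\ell(q^*)\le g(1/\alpha)$. Since $\ell(q^*)=g(q^*)-(1-\frac Dn)(1-q^*)$, this is the second inequality in~\eqref{eq:exists}, and (b) follows.\qed

\end{document}
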